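# Optimal Risk Bounds for Label Distribution Learning with the Sinkhorn Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn distance lets label distribution learning take label correlations into account. The risk bound of Zhao and Zhou (2018) for this loss contains a term $2\log L/\lambda$ that no amount of data reduces, where $L$ is the number of labels and $\lambda$ is the entropic coefficient. In this paper, we determine what should replace it. We prove an explicit bound that is always smaller, holds for every $\lambda>0$, and vanishes with the complexity of the hypothesis class. It is optimal up to an absolute constant, among all proper learners, once $\lambda\|M\|_\infty$ exceeds a logarithmic threshold, where $M$ is the ground metric. For norm-bounded linear softmax models we obtain the proper minimax rate up to logarithms. This rate has an intermediate phase of order $m^{-1/4}$ in the sample size $m$, so entropic regularization can make learning polynomially slower.

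## Introduction

In label distribution learning (LDL), the target attached to an instance is a histogram over $L$ labels (Geng 2016). Confusing two related labels should cost less than confusing two unrelated ones, and optimal transport (OT) expresses this through a ground metric $M$. Zhao and Zhou (2018) built the method LALOT on this idea. Their main result (Theorem 5) states that an empirical minimizer $\hat h$ of the Sinkhorn loss satisfies, with probability at least $1-\delta$,

$$R(\hat h)\le \inf_{h\in\mathcal H}R(h)+\frac{2\log L}{\lambda}+D\Big(16L\,\mathfrak R_m(\mathcal H)+\sqrt{\frac{2\log(1/\delta)}{m}}\Big),\tag{1}$$

where $D=\|M\|_\infty$ and $\mathfrak R_m$ is the Rademacher complexity.

This bound does not imply consistency for any finite $\lambda$, and it is vacuous when $\lambda D\le2\log L$. Its authors suspected that it is loose and conjectured that regularization may even accelerate convergence. One might hope simply to delete the term $2\log L/\lambda$. We show that the resulting statement is false.

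The correct bound is given by the following function. For $t>0$, set

$$a=Lt,\qquad b=\min\Big\{1,\sqrt{(1+2\lambda D)t}\Big\},\qquad \Lambda(a,b)=\min\{a,b\}\Big(2+\Big|\log\frac ab\Big|\Big),$$

$$\omega(t)=Dt+\min\Big\{D\min\{a,b\},\ \frac{4\Lambda(a,b)}{\lambda},\ \frac{\log L}{\lambda}\Big\},\qquad\omega(0)=0.\tag{2}$$

We make three contributions.

1) We replace the bias and complexity terms of (1) by the single term $\omega(L\mathfrak R_m(\mathcal H))$ (Theorem 2). We also cover a ground metric learned from the same sample (Corollary 1).

2) We show that $\omega(t)$ is optimal up to an absolute constant, jointly in $t,L,\lambda$ and $D$, whenever $\lambda D\ge C_0\log(2\min\{L,1/t\})$ (Theorem 3).

3) We find the proper minimax rate of linear softmax models up to logarithms (Corollary 2). In the worst case, it answers the acceleration conjecture in the negative.

After discussing related work and fixing notation, we study the continuity of the Sinkhorn loss. We then derive the upper and lower risk bounds and conclude.

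## Related Work

**Learning with transport losses.** Frogner et al. (2015) bounded the risk of softmax predictors under the exact Wasserstein loss. Bound (1) comes from comparing the Sinkhorn loss with the exact one, which creates the bias. Luise et al. (2018) proved that the Sinkhorn loss is smooth inside the simplex. They obtained consistency for a kernel structured-prediction estimator on histograms bounded away from the boundary, and rates under further regularity of the distribution. We need neither assumption, and we treat arbitrary classes. Wang and Geng (2019) gave risk bounds for three LDL algorithms that do not use transport losses.

**Stability of entropic OT.** The closest analytic work is Eckstein and Nutz (2022). They proved that the regularized objective is Lipschitz, and the optimal plan $1/2$-Hölder, in the marginals. Their plan estimate already gives the branch $Db$ of (2) up to a constant. Deligiannidis, De Bortoli, and Doucet (2021) proved Lipschitz stability with constants exponential in $\lambda D$. Malavolta et al. (2026) study and review robustness of matrix scaling.

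We do not claim plan stability as our contribution. The new steps are a sharp estimate for the *entropy* of the plan, which refines the continuity bound of Fannes (1973) in this setting, and the matching construction. The cut identity used below is familiar from electrical networks, and Lipschitz approximation by inf-convolution goes back to McShane (1934).

## Preliminary

### Notations

Let $L\ge2$, let $\Sigma_L$ be the probability simplex, and let $\mathbf e_j$ be the $j$-th basis vector. We write $H$ for entropy, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$, and $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$. The upper bounds allow any cost matrix $M\in[0,D]^{L\times L}$. We put $\nu=\lambda D$. The letters $c,C$ denote positive absolute constants, and suprema are assumed measurable.

### Sinkhorn Distance

**Definition 1.** *(Sinkhorn Loss (Cuturi 2013))* For $r,y\in\Sigma_L$, the *plan* $P$ is the minimizer of $\langle P,M\rangle-H(P)/\lambda$ over nonnegative matrices with row sums $r$ and column sums $y$. The loss is $\ell(r,y)=\langle P,M\rangle\in[0,D]$.

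The plan is continuous in $(r,y)$ on the closed simplex (Eckstein and Nutz 2022, Theorem 3.7). For positive $r,y$, the optimality conditions give

$$P_{ij}=r_iy_je^{\lambda(\alpha_i+\beta_j-M_{ij})},\qquad \operatorname{osc}(\alpha),\operatorname{osc}(\beta)\le D.\tag{3}$$

The oscillation bounds follow from $e^{-\lambda\alpha_i}=\sum_jy_je^{\lambda(\beta_j-M_{ij})}$ and its counterpart for $\beta$.

**Remark 1.** The function $\omega$ is continuous, nondecreasing and concave. Indeed, $\Lambda$ is symmetric and $\Lambda(a,b)=b\psi(a/b)$, where $\psi(x)=x(2-\log x)$ on $(0,1]$ and $\psi(x)=2+\log x$ on $[1,\infty)$. Since $\psi$ is increasing and concave, $\Lambda$ is jointly concave and increasing in each argument. Finally, $a$ and $b$ are concave and nondecreasing in $t$. Differentiation also gives

$$\Lambda(a,b)=\max_{0<\tau\le\min\{a,b\}}\tau\log\frac{e^2ab}{\tau^2}.\tag{4}$$

## The Proposed Approach

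### Problem Statements

Let $(x_i,y_i)_{i\le m}$ be an i.i.d. sample and $\mathcal H$ a class of maps into $\Sigma_L$. Put $R(h)=\mathbb E\,\ell(h(x),y)$ and $\hat R(h)=\frac1m\sum_i\ell(h(x_i),y_i)$. An *$\varepsilon$-minimizer* is any $\hat h\in\mathcal H$ with $\hat R(\hat h)\le\inf_{\mathcal H}\hat R+\varepsilon$. A learner, possibly randomized, is *proper* if its output lies in $\mathcal H$.

For a real-valued class, $\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(x_i,y_i)$, with independent uniform signs $\sigma_i$. Zhao and Zhou do not specify the vector-valued version. As in Frogner et al. (2015), we measure the scores that enter the softmax. If $\mathcal H=\operatorname{softmax}\circ\mathcal F$ and $\mathcal F_j$ is the class of $j$-th scores, we set

$$\mathfrak R_m(\mathcal H)=\frac1L\sum_{j=1}^L\mathfrak R_m(\mathcal F_j).$$

Our upper bounds therefore also hold with the maximum over $j$. In fact they need only the following smaller quantity, which is defined for every $\mathcal H$.

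**Definition 2.** *(Lipschitz Complexity)* Let
$$\mathfrak C_m(\mathcal H)=2\sup_\phi\mathfrak R_m\big(\{(x,y)\mapsto\phi(h(x),y):h\in\mathcal H\}\big),$$
where $\phi$ ranges over continuous functions that are $1$-Lipschitz in their first argument for $\|\cdot\|_{\rm TV}$.

Our main example is the linear model used by LALOT, with a norm constraint and a fixed offset $z_0\in\mathbb R^L$:

$$\mathcal H_B=\{x\mapsto\operatorname{softmax}(z_0+Wx):\|W\|_F\le B\},\qquad x\in\mathbb R^d,\ \|x\|\le1.$$

### Continuity of the Sinkhorn Loss

We compare the Sinkhorn losses of two predictions directly, without passing through exact OT. Fix positive $r,r',y\in\Sigma_L$ with $t=\|r'-r\|_{\rm TV}>0$, and let $a,b$ be as in (2). Let $P,P'$ be the plans of $(r,y)$ and $(r',y)$. Write $\Delta=P'-P$, with positive and negative parts $\Delta^\pm$, each of total mass $\tau=\|\Delta\|_{\rm TV}$.

**Lemma 1.** *We have*

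$$\max_{i,j}|\Delta_{ij}|\le t,\qquad\sum_{i,j}\frac{(\Delta^+_{ij})^2}{P'_{ij}}\le b^2,\qquad\tau\le\min\{a,b\},\qquad H(\Delta^+/\tau)\le\log\frac{eLa}{\tau}.$$

*Proof.* By (3), $P'_{ij}/P_{ij}=e^{p_i-q_j}$ for vectors $p,q$ with $\operatorname{osc}(q)\le2\nu$. For $s\in\mathbb R$, let $I=\{i:p_i>s\}$ and $J=\{j:q_j>s\}$. Then $\Delta$ is positive on $I\times J^c$ and negative on $I^c\times J$. Its column sums vanish, so

$$\sum_{I\times J^c}|\Delta_{ij}|+\sum_{I^c\times J}|\Delta_{ij}|=\sum_{i\in I}(r'_i-r_i)\le t.\tag{5}$$

Every nonzero entry appears in (5) for some $s$. This proves the first claim.

If $\Delta_{ij}>0$, then $\Delta_{ij}/P'_{ij}=1-e^{q_j-p_i}\le\min\{1,p_i-q_j\}$. This is at most the length of $[q_j,p_i)\cap T$, where $T=[\min q,\max q+1]$. Integrating (5) over $s\in T$ gives $\sum(\Delta^+_{ij})^2/P'_{ij}\le(1+2\nu)t$. The same sum is at most $\tau\le1$, which proves the second claim. Cauchy–Schwarz then gives $\tau\le b$.

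Order the columns so that $q_1\le\dots\le q_L$. For $\Delta_{ij}>0$, let $n_{ij}=\#\{j'\ge j:q_{j'}<p_i\}\ge1$. Summing (5) over $s=q_1,\dots,q_L$ gives $\sum\Delta^+_{ij}n_{ij}\le Lt=a$, and in particular $\tau\le a$.

The pair $(i,n_{ij})$ determines $(i,j)$. Under the distribution $\Delta^+/\tau$, the index $i$ has entropy at most $\log L$, and $n_{ij}$ has mean at most $a/\tau$. A positive integer variable with mean $\mu$ has entropy at most $\log(e\mu)$, by comparison with the geometric law. The last claim follows. □

**Lemma 2.** *Both $H(P')-H(P)$ and $H(r)-H(r')$ are at most $2\Lambda(a,b)$.*

*Proof.* For $\eta(x)=-x\log x$, we have

$$\eta(x')-\eta(x)\le\begin{cases}(x'-x)\log(1/x'),&x'>x,\\ (x-x')(1+\log x),&x'<x.\end{cases}\tag{6}$$

Let $\mathbb E_\pm$ denote expectation under $\Delta^\pm/\tau$. By (6),

$$H(P')-H(P)\le\tau\Big(1+\mathbb E_-\log P_{ij}+\mathbb E_+\log\frac{\Delta_{ij}}{P'_{ij}}+\mathbb E_+\log\frac1{\Delta_{ij}}\Big).$$

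By Jensen's inequality and Lemma 1, the first two expectations are at most $\log(t/\tau)$ and $\log(b^2/\tau)$. The third equals $H(\Delta^+/\tau)-\log\tau\le\log(eLa/\tau^2)$. Therefore

$$H(P')-H(P)\le2\tau\log\frac{eab}{\tau^2}\le2\Lambda(a,b),$$

where we used (4) and $\tau\le\min\{a,b\}$.

For the marginals, (6) gives $H(r)-H(r')\le t+\sum_i\eta((r_i-r'_i)^+)\le t\log(eL/t)$. Since $b^2\ge t$, this is at most $2t\log(e^2ab/t^2)$. Apply (4) with $\tau=t$. □

**Theorem 1.** *For all $r,r',y\in\Sigma_L$,*
$$|\ell(r',y)-\ell(r,y)|\le\omega(\|r'-r\|_{\rm TV}).$$

*Proof.* By continuity we may assume that the vectors are positive, and by symmetry it suffices to bound $\ell(r',y)-\ell(r,y)$ from above. Lemma 1 gives $\langle\Delta,M\rangle\le D\min\{a,b\}$, which proves the first branch of (2).

Let $\mathrm I(P)=H(r)+H(y)-H(P)\in[0,\log L]$ be the mutual information. By (3),
$$F(r):=\ell(r,y)+\mathrm I(P)/\lambda=\langle\alpha,r\rangle+\langle\beta,y\rangle.$$
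The matrix $\tilde P_{ij}=r'_iP_{ij}/r_i$ has total mass one, so

$$0\le\lambda^{-1}\mathrm{KL}(P'\|\tilde P)=F(r')-F(r)-\langle\alpha,r'-r\rangle.$$

Thus $F(r)-F(r')\le Dt$, and the same holds with $r,r'$ exchanged. Hence

$$\ell(r',y)-\ell(r,y)\le Dt+\frac{\mathrm I(P)-\mathrm I(P')}{\lambda}.$$

The numerator is at most $\log L$. By Lemma 2 it is also at most $4\Lambda(a,b)$. □

## Theoretical Results

### The Risk Bound

The next lemma collects standard estimates. The argument for its second part is that of Lei et al. (2019).

**Lemma 3.** *For softmax classes, $\mathfrak C_m(\mathcal H)\le L\mathfrak R_m(\mathcal H)$. Moreover, $\mathfrak C_m(\mathcal H_B)\le CB\log^{3/2}(mL)/\sqrt m$.*

*Proof.* At a point with output $r$, the derivative of the softmax in direction $u$ has TV norm $\frac12\sum_jr_j|u_j-\langle r,u\rangle|\le\operatorname{osc}(u)/4$. So each $\phi(\operatorname{softmax}(\cdot),y)$ is $\frac{\sqrt2}4$-Lipschitz for $\|\cdot\|$ and $\frac12$-Lipschitz for $\|\cdot\|_\infty$.

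Maurer (2016, Corollary 4) shows, for functions $\phi_i$ that are $\rho$-Lipschitz for $\|\cdot\|$, that
$$\mathbb E\sup_f\sum_i\sigma_i\phi_i(f(x_i))\le\sqrt2\rho\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$
Taking the supremum separately for each $j$ proves the first claim.

By Zhang (2002, Theorem 4), linear functionals of norm at most $B$, evaluated on $N$ points of the Euclidean unit ball, have sup-norm covering numbers satisfying $\log\mathcal N(\epsilon)\le C(B/\epsilon)^2\log(2+NB/\epsilon)$ for $\epsilon\le B$. Apply this to the $mL$ points $\mathbf e_jx_i^{\rm T}$. This covers the class composed with $\phi$, which is bounded by $B$ after subtracting its member with $W=0$. Dudley's inequality bounds its Rademacher complexity by $4s+12m^{-1/2}\int_s^B\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ (Srebro, Sridharan, and Tewari 2010, Lemma A.1). Take $s=B/\sqrt m$. □

We can now state the main upper bound.

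**Theorem 2.** *Let $\lambda>0$, $M\in[0,D]^{L\times L}$ and $\varepsilon\ge0$. For any class $\mathcal H$ and any distribution, with probability at least $1-\delta$, every $\varepsilon$-minimizer satisfies*

$$R(\hat h)\le\inf_{h\in\mathcal H}R(h)+\varepsilon+\omega\big(\mathfrak C_m(\mathcal H)\big)+D\sqrt{\frac{2\log(1/\delta)}m}.\tag{7}$$

*The bound holds in expectation without the last term. For softmax classes, $\mathfrak C_m(\mathcal H)$ may be replaced by $L\mathfrak R_m(\mathcal H)$.*

*Proof.* Fix $s>\mathfrak C_m(\mathcal H)$. By Remark 1, there are $A_0,A_1\ge0$ with $\omega(t)\le A_0+A_1t$ for all $t$, with equality at $s$. Define

$$\phi(r,y)=\min_{r'\in\Sigma_L}\big\{\ell(r',y)+A_1\|r-r'\|_{\rm TV}\big\}.$$

This function is continuous and $A_1$-Lipschitz in $r$. Theorem 1 gives $0\le\ell-\phi\le A_0$. Symmetrization applied to $\phi$ yields

$$\mathbb E\sup_h(R-\hat R)(h)\le A_0+A_1\mathfrak C_m(\mathcal H)\le\omega(s).$$

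Let $s$ decrease to $\mathfrak C_m(\mathcal H)$.

For fixed $h_0\in\mathcal H$, put $Z=\sup_h(R-\hat R)(h)-(R-\hat R)(h_0)$. Then $R(\hat h)\le R(h_0)+\varepsilon+Z$ and $\mathbb EZ\le\omega(\mathfrak C_m(\mathcal H))$. Changing one example changes $Z$ by at most $2D/m$. McDiarmid's inequality therefore gives (7) with $R(h_0)$ in place of the infimum. Let $R(h_0)$ decrease to the infimum, and use Lemma 3 for the last assertion. □

**Remark 2.** With $t=L\mathfrak R_m(\mathcal H)$, we have $\omega(t)\le Dt+\log L/\lambda$, against $16Dt+2\log L/\lambda$ in (1). So (7) is always the stronger bound. It also vanishes with $t$:

$$\omega(t)\le(L+1)Dt,\qquad\omega(t)\le Dt+D\sqrt{(1+2\nu)t}.$$

The first estimate is free of $\lambda$ and gives the rate $m^{-1/2}$ whenever $\mathfrak R_m(\mathcal H)=O(m^{-1/2})$. The second has no further dependence on $L$.

LALOT chooses $M$ from the data. The following statement allows this.

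**Corollary 1.** *With probability at least $1-\delta$, bound (7) holds simultaneously for all $M\in[0,D]^{L\times L}$, after adding $2D/m$ and replacing $\log(1/\delta)$ by $\log(1/\delta)+L^2\log\lceil m(1+\nu)\rceil$.*

*Proof.* Let $P,P'$ be the plans for costs $M,M'$ with the same marginals, and let $\tau=\|P'-P\|_{\rm TV}$. Pinsker's inequality and (3) give

$$4\tau^2\le\sum_{i,j}(P'_{ij}-P_{ij})\log\frac{P'_{ij}}{P_{ij}}=\lambda\langle P'-P,M-M'\rangle\le2\lambda\tau\|M-M'\|_\infty,$$

as in Eckstein and Nutz (2022, Proposition 3.12). So the two losses differ by at most $(1+\nu)\|M-M'\|_\infty$. A grid of $\lceil m(1+\nu)\rceil^{L^2}$ matrices therefore approximates every loss uniformly within $D/(2m)$. Apply Theorem 2 with $\varepsilon+D/m$ at each grid point and take a union bound. □

### Matching Lower Bounds

Call $M$ *admissible* if it is a metric with $\|M\|_\infty=D$ and $M_{ij}=K_{ii}+K_{jj}-2K_{ij}$ for a positive semi-definite $K$. The latter is the form learned by LALOT.

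The hard instance is a chain of label groups. Mass added at one end displaces mass along every link, and each link adds to the cost. For $t\in(0,1]$, put

$$k=\frac{\min\{a,b\}}t,\qquad\kappa=\min\Big\{\nu,\ 2+\Big|\log\frac ab\Big|\Big\},\qquad\Omega=\frac{t(\nu+k\kappa)}\lambda.$$

By (2), $\omega(t)\le4\Omega$. Up to constants, $k$ will be the length of the chain and $\kappa/\lambda$ the cost per link.

**Lemma 4.** *There are absolute constants $0<c_1\le1\le C_1$ with the following property. If $\nu\ge100\log(e^2/t)$, there exist an admissible $M$, histograms $r^0,y$, and a vector $v$ with $v_1\ge c_1\Omega/t$, such that $G(z)=\ell(r^z,y)$, where $r^z_i\propto r^0_ie^{z_i}$, satisfies*

$$|G(z)-G(0)-\langle v,z\rangle|\le C_1\Omega\Big(\frac{\|z\|^2}{t^2}+e^{-\nu/20}\Big)\quad\text{for all }z\in\mathbb R^L.\tag{8}$$

*Proof.* If $k\kappa\le16\nu$, then $Dt\le\Omega\le17Dt$. Take $M_{ij}=D\mathbf 1_{i\ne j}$, $y=\mathbf e_2$ and $r^0=(\mathbf e_1+\mathbf e_2)/2$. Then $G(z)=D/(1+e^{z_2-z_1})$, and Taylor's theorem gives (8) with $v_1=D/4$.

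From now on assume $k\kappa>16\nu$. Then $16<k\le\min\{L,1/t\}$ and $\Omega\le2tk\kappa/\lambda$.

*Step 1: parameters.* Set

$$n=\lfloor k/8\rfloor,\qquad N=\big\lfloor\min\{L/k,e^{\nu/100}\}\big\rfloor,\qquad w=\frac1k,\qquad\theta=\frac t{e^2b}.$$

Then $n\ge k/16$ and $n+1\le k/4$. Moreover,

$$\frac t{e^2}\le\theta\le\frac w{e^2},\qquad\frac k\theta\le\frac{e^2(1+2\nu)}t,\qquad\frac\kappa{100}\le\log\frac{wN}\theta\le\kappa.\tag{9}$$

The first two statements follow from $kt\le b\le1$ and $b^2\le(1+2\nu)t$. For the third, use $(w/\theta)(L/k)=e^{2+|\log(a/b)|}$ and $e^2\le w/\theta\le e^{\nu/100}$, and note that rounding reduces $N$ by a factor of at most two.

*Step 2: the metric.* Choose disjoint label sets $I_s,J_s$ for $0\le s\le n+1$, with $I_0=\{1\}$ and $|I_s|=|J_s|=N_s$. Here $N_0=N_{n+1}=1$, and $N_s=N$ otherwise. They use $2nN+4\le L/2$ labels. Let $I=\bigcup I_s$ and $J=\bigcup J_s$. Put $w_s=w$ for $1\le s\le n$, and
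$$w_0=w_{n+1}=\tfrac12\big(1-nw-(n+1)\theta\big)\in[3/8,1/2].$$

Fix a perfect matching between each $I_s$ and $J_s$. On $I\times J$, define

$$Q_{ij}=\begin{cases}w_s/N_s,&i\in I_s\text{ is matched to }j\in J_s,\\ \theta/(N_{s-1}N_s),&(i,j)\in I_{s-1}\times J_s,\\ e^{-\nu/4},&\text{otherwise},\end{cases}\qquad M_{ij}=\frac{3D}4+\frac1\lambda\log\frac1{Q_{ij}}.$$

Call pairs of the first two kinds *edges*. The edges carry total $Q$-mass one, and we let $r^0,y$ be the marginals of this mass. Each edge has $Q_{ij}\ge\theta/N^2\ge e^{-3\nu/100}$. So $M_{ij}\in[3D/4,D]$ on edges, and $M_{ij}=D$ on non-edges.

To extend $M$ to all labels, let $S$ range over the matched pairs and the sets $I_{s-1}\cup J_s$. Let $\pi_S\in[0,D/4]$ be $D$ minus the common cost of the edges in $S$. Each label lies in at most two of these sets, and two labels share at most one. Add a nonnegative diagonal matrix to $\frac12\sum_S\pi_S\mathbf 1_S\mathbf 1_S^{\rm T}$ to obtain $K\succeq0$ with all $K_{ii}=D/2$.

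Then $K_{ii}+K_{jj}-2K_{ij}$ extends $M$. Its off-diagonal entries lie in $[3D/4,D]$, so the triangle inequality holds and $M$ is admissible.

*Step 3: little mass leaves the edges.* Suppose $\|z\|\le t/100$, and write $r=r^z$ and $\epsilon=3\|z\|$. Then $|r_i-r^0_i|\le\epsilon r^0_i$ and $2\epsilon\le\theta$. Among couplings of $r$ and $y$, the plan $P$ minimizes

$$\mathcal D(P)=\sum_{I\times J}\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big).$$

Each summand lies between $0$ and $(P_{ij}-Q_{ij})^2/Q_{ij}$. Each is also at least $\frac\nu8P_{ij}-e^{\nu/8}Q_{ij}$.

We build a competitor supported on the edges. Let $\gamma_s=\sum_{i\in I_0\cup\dots\cup I_{s-1}}(r_i-r_i^0)$, so that $\gamma_0=0$ and $|\gamma_s|\le\epsilon$. Spread mass $w_s-\gamma_s$ uniformly on the $s$-th matching. For $1\le s\le n+1$, spread the remaining mass of each $i\in I_{s-1}$ uniformly on $J_s$.

That remaining mass is within $2\epsilon/N_{s-1}$ of $\theta/N_{s-1}$, so it is nonnegative. It sums to $\theta+\gamma_s$ over $I_{s-1}$, and the last row has none left. The competitor therefore has marginals $r,y$.

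Let $Q_*$ be the $Q$-mass of the non-edges and $\xi$ their $P$-mass. The competitor has objective at most $5(n+1)\epsilon^2/\theta+Q_*$. Hence

$$\frac\nu8\,\xi\le\frac{5(n+1)\epsilon^2}\theta+2e^{\nu/8}Q_*.$$

Since $|I|=|J|\le kN\le e^{\nu/50}$, we have $e^{\nu/8}Q_*\le e^{\nu/25-\nu/8}\le te^{-\nu/20}$. Together with (9), this gives

$$\xi\le Ct\big(\|z\|^2/t^2+e^{-\nu/20}\big).\tag{10}$$

*Step 4: linearization.* Define
$$f_{n+1}=0,\qquad f_{s-1}-f_s=\log\frac{w_sN_{s-1}}\theta,\qquad g_s=\log\frac{N_s}{w_s}-f_s.$$
Regard $f$ and $g$ as vectors that are constant on each $I_s$ and $J_s$, respectively. Then $\log(1/Q_{ij})=f(i)+g(j)$ on every edge.

By (9), the first increment of $f$ lies in $[0,\kappa]$ and the next $n-1$ lie in $[\kappa/100,\kappa]$. The last lies in $[\kappa/100,\kappa+\log k]$. Thus $0\le f\le\Gamma:=f_0$, where
$$k\kappa/1600\le\Gamma\le k\kappa.$$

Since $0\le\log(N_s/w_s)\le\nu/4$, every non-edge satisfies $|\log(1/Q_{ij})-f(i)-g(j)|\le\nu/4+\Gamma$. Consequently,

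$$\Big|G(z)-\frac{3D}4-\frac{\langle f,r^z\rangle+\langle g,y\rangle}\lambda\Big|\le\frac{\nu/4+\Gamma}\lambda\,\xi\le\frac\Omega t\,\xi.\tag{11}$$

Let $v$ be the gradient of $\langle f,r^z\rangle/\lambda$ at zero, so $v_i=r_i^0(f(i)-\langle f,r^0\rangle)/\lambda$. Both end rows have mass at least $3/8$. Hence $v_1\ge9\Gamma/(64\lambda)\ge c\,\Omega/t$. Also $\|v\|\le\Gamma/\lambda\le\Omega/t$.

The second derivative of $u\mapsto\langle f,r^{uz}\rangle$ is the centered moment $\mathbb E[(f-\mathbb Ef)(z-\mathbb Ez)^2]$ under $r^{uz}$. Its absolute value is at most $\Gamma\|z\|^2$. Taylor's theorem, with (10) and (11) applied at $z$ and at $0$, proves (8) for $\|z\|\le t/100$.

For $\|z\|>t/100$, Theorem 1 and concavity give $|G(z)-G(0)|\le\omega(\|z\|)\le4\Omega(1+\|z\|/t)$. Also $|\langle v,z\rangle|\le\Omega\|z\|/t$. Both are at most $C\Omega\|z\|^2/t^2$. □

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ such that the following holds for all $L\ge2$, $m\ge1$, $\lambda,D>0$ and $t\in(0,1]$.*

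*(i) Suppose $\lambda D\ge C_0\log(2\min\{L,1/t\})$. There are an admissible $M$, a softmax class $\mathcal H$, and a finite family of distributions, each with $\mathfrak C_m(\mathcal H)\le L\mathfrak R_m(\mathcal H)\le t$, such that every proper learner satisfies, for one of these distributions,*

$$\mathbb ER(\hat h)-\inf_{h\in\mathcal H}R(h)\ge c_0\,\omega(t).\tag{12}$$

*(ii) Suppose $\lambda D\ge C_0\log(2/t)$, $B=t\sqrt m$ and $d\ge2m$. There are an admissible $M$ and an offset $z_0$ such that every proper learner for $\mathcal H_B$ satisfies (12) for some distribution.*

*Proof.* Let $\rho=c_1/(20C_1)$. Choose $C_0\ge600$ so large that $\nu\ge C_0\log2$ implies $e^{-\nu/20}\le\rho^2/2$.

We use the offset $\log r^0$ and the constant target $y$ from Lemma 4. Zero entries of $r^0$ cause no difficulty. Only a bounded set of $z$ occurs, so by continuity a nearby positive histogram changes all risks by an arbitrarily small amount.

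The distributions are indexed by $\sigma\in\{\pm1\}^{2m}$, and we use the standard device of averaging over a uniform $\sigma$. In both constructions the sample reveals at most $m$ of its coordinates, and the others remain uniform.

*Part (ii).* Let $x$ be uniform on $\{\rho\sigma_j\mathbf e_j:j\le2m\}$. We may discard all but the first $2m$ columns of $W$. For $\|W\|_F\le B$, we have $\mathbb E\|Wx\|^2\le\rho^2t^2/2$. By (8),

$$\Big|R(W)-G(0)-\frac\rho{2m}v^{\rm T}W\sigma\Big|\le C_1\rho^2\Omega.$$

The minimum of $v^{\rm T}W\sigma$ over the ball is $-B\|v\|\sqrt{2m}$. The conditional mean of $\sigma$ given the sample has norm at most $\sqrt m$, so every learner has $\mathbb E\,v^{\rm T}\hat W\sigma\ge-B\|v\|\sqrt m$. Its average excess risk is therefore at least

$$\frac{\sqrt2-1}2\rho t\|v\|-2C_1\rho^2\Omega\ge\frac{\rho c_1}{10}\Omega\ge\frac{\rho c_1}{40}\omega(t).$$

*Part (i).* We first find $u\in\mathbb R$ and $0<s\le t$ with

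$$G((u+s)\mathbf e_1)-G((u-s)\mathbf e_1)\ge c\,\omega(t).\tag{13}$$

If $\nu\ge100\log(e^2/t)$, take $u=0$ and $s=\rho t$. By (8), the difference is at least $2\rho c_1\Omega-3C_1\rho^2\Omega\ge\rho c_1\Omega$.

Otherwise $\nu<C_0\log(2/t)$, so the hypothesis forces $\nu\ge600\log(2L)$. Apply Lemma 4 at the scale $t_0=e^{2-\nu/100}\in(t,1]$. At that scale $b/a\ge1/(L\sqrt{t_0})\ge e^{\nu/400}$, so $k=L$ and $\kappa\ge\nu/400$. By the previous computation, $u\mapsto G(u\mathbf e_1)$ gains at least $\rho c_1LDt_0/400$ across $[-\rho t_0,\rho t_0]$.

Split this interval into $\lceil t_0/t\rceil\le2t_0/t$ equal pieces. One piece has a gain of at least $\rho c_1LDt/800$. Since $\omega(t)\le2LDt$, this proves (13).

Now let $\mathcal H$ have the scores
$$\log r^0+(u+s\langle\zeta,x\rangle)\mathbf e_1,\qquad\zeta\in\{\pm1\}^{2m},$$
and let $x$ be uniform on $\{\sigma_j\mathbf e_j:j\le2m\}$. Only the first score varies, so $L\mathfrak R_m(\mathcal H)\le s\le t$. The best choice is $\zeta=-\sigma$. At least half of the coordinates are unseen, and the learner errs on each of them with probability $1/2$. Its average excess risk is thus at least a quarter of the gap in (13). □

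**Remark 3.** For $\nu\ge C_0\log(2L)$ and sufficiently small $t$, we have $\omega(t)=(L+1)Dt$. Part (i) holds for arbitrarily large $m$, so the deviation term cannot absorb it. Hence (1) without its bias term is false for large $L$. A bias-free bound that is linear in $\mathfrak R_m(\mathcal H)$ needs a coefficient of order $L^2D$, and Theorem 2 attains this order.

**Remark 4.** Part (i) also holds with $\mathfrak R_m(\mathcal H)=\max_j\mathfrak R_m(\mathcal F_j)$ if pseudo-metrics are allowed, as they are in LALOT. Turn the unused labels into copies of label 1, which gives at least $L/2$ copies in all. Append to $x$ an independent uniform index that selects the copy in use. Each score then has complexity at most $2t/L$, and the risks are unchanged.

**Corollary 2.** *Let $1\le B\le\sqrt m$, $d\ge2m$ and $\lambda D\ge C_0\log(2m)$. For the worst admissible $M$ and offset $z_0$, the minimax expected excess risk of proper learning over $\mathcal H_B$ is, up to factors polynomial in $\log(mL)$,*

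$$\frac{DB}{\sqrt m}+\min\Big\{\frac{LB}{\lambda\sqrt m},\ \sqrt{\frac{DB}\lambda}\;m^{-1/4}\Big\}.\tag{14}$$

*Proof.* Put $t=B/\sqrt m$. By Theorems 2 and 3, Lemma 3 and concavity, the minimax risk lies between $c_0\omega(t)$ and $C\log^{3/2}(mL)\,\omega(t)$. Since $|\log(a/b)|\le\log(L/t)$, the value $\omega(t)$ equals $Dt+\min\{a,b\}/\lambda$ up to a factor $C\log(mL)$. If $\nu t\le1$, then $b$ is of order $\sqrt{\nu t}$, which gives (14). If $\nu t>1$, both this expression and (14) are of order $Dt$. □

**Remark 5.** The term $m^{-1/4}$ governs (14) when $B^2\nu^2\le m\le B^2L^4/\nu^2$. The exact OT loss is $D$-Lipschitz in total variation, so by Lemma 3 its rate is at most $DB/\sqrt m$ up to logarithms. For example, take $B=D=1$, $L=m$ and $\lambda=C_0\log(2m)$. Up to logarithms, the Sinkhorn loss then has rate $m^{-1/4}$, while exact OT has rate $m^{-1/2}$.

## Conclusion

We replaced the non-vanishing risk bound for the Sinkhorn loss by the bound $\omega(L\mathfrak R_m(\mathcal H))$ and proved a matching lower bound. For linear softmax models, the result shows that entropic regularization can slow learning polynomially.

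The upper bounds hold for every $\lambda$. They concern approximate empirical minimizers of the Sinkhorn loss, and we do not analyze the optimization error of LALOT. The lower bounds concern proper learners and require $\lambda D$ above a logarithmic threshold, whose constant we have not optimized. The exact rate below that threshold, and whether improper learners can do better, remain open.
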